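# Sharp thresholds for detecting latent group structure in sparse random clique covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Random clique covers explain the local density of a sparse graph by latent, fully connected groups, but only the union of the groups is observed. We allow the groups any exchangeable internal structure, and determine which features of that structure affect the union. Each motif $F$ has a sharp threshold $1-1/\kappa(F)$ in the power-law index $\sigma$ of the vertex weights, where $\kappa(F)$ is the value of an explicit linear program. Two models merge in total variation below the lowest threshold of a motif on which they differ, and can be told apart from one unlabeled graph above it. For $\sigma<1/2$, a cover by cliques is indistinguishable from a cover by triangle-free groups. The edge probability of the partially observed clique model is learnable when $\sigma>1/2$, and has an explicit non-degenerate limiting posterior when $\sigma<1/2$.

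## 1 INTRODUCTION

Many networks are by-products of group activity, such as writing papers, making films or exchanging messages. Random graph models that represent the groups explicitly give a natural account of clustering, and invite us to infer the groups from the graph.

Bayesian nonparametric methods have produced several sparse graph models with an unbounded number of vertices (Cai et al., 2016; Caron and Fox, 2017; Crane and Dempsey, 2018). Williamson and Tec (2019) brought groups into this setting. They draw a $\mathrm{Poisson}(\tau)$ number of cliques from a stable beta Indian buffet process (Teh and Görür, 2009) and take their union. They attribute the local density of the result to the dependence between edges of the same clique. They also propose a partially observed model, in which a clique produces each of its edges with probability $\pi$, and infer $\pi$ from data.

Both the explanation and the inference assume that the graph remembers how its groups were wired. This is not obvious. Popular vertices meet so often that they are adjacent under any wiring, while a rare vertex is usually the only rare member of its group.

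In this paper we determine what the graph remembers as $\tau\to\infty$. We replace the cliques by arbitrary exchangeable random graphs, and attach an index $\kappa(F)$ to each motif $F$. If the vertex weights have power-law index $\sigma$, then the rate at which groups produce $F$ is visible when $\kappa(F)<1/(1-\sigma)$. Two models that agree on all motifs up to any larger index can be coupled to give the same graph with probability tending to one. The impossibility result holds for all tests, even when the labels and weights are known. The matching test needs only the unlabeled graph.

Stars are always visible. Triangles become visible at $\sigma=1/2$, four-cliques at $3/5$ and four-cycles at $2/3$, and infinitely many distinct thresholds occur (Section 3). For the models of Williamson and Tec, $\sigma=1/2$ is the threshold both for detecting that the groups are cliques and for learning $\pi$ (Section 5).

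## 2 RANDOM GROUP COVERS

We identify a graph with its edge set. A *motif* $F$ is a finite non-empty graph, $V(F)$ is the set of endpoints of its edges, and $F[U]$ is the set of its edges inside $U$. We write $\mu^U=\prod_{i\in U}\mu_i$ and $a(U)=\sum_{i\in U}a_i$.

### 2.1 GROUPS WITH EXCHANGEABLE INTERNAL STRUCTURE

Fix summable weights $1>\mu_1\ge\mu_2\ge\dots>0$. We say they have *index* $\sigma\in(0,1)$ if they are distinct and, for some $B>0$,

$$\#\{i:\mu_i>y\}\sim By^{-\sigma}\qquad(y\to0).$$

The atoms of a stable beta process form a Poisson process on $(0,1)$ with intensity

$$\alpha\frac{\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}\,y^{-1-\sigma}(1-y)^{c+\sigma-1},\tag{1}$$

so they almost surely have index $\sigma$. We condition on the weights until Section 5.2.

A *mechanism* is a triple $(\gamma,\beta,R)$, where $\gamma>0$, $0<\beta<1/\mu_1$, and $R$ is a random graph on $\mathbb N$ whose law is invariant under finite permutations. We generate $\mathrm{Poisson}(\gamma\tau)$ independent groups. Each group $\mathcal C$ contains each vertex $i$ independently with probability $\beta\mu_i$, and creates the edges $R[\mathcal C]$ using a fresh independent copy of $R$. The observed graph $G_\tau$ is the union of these edge sets.

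The *profile* of the mechanism is

$$m(F)=\gamma\beta^{|V(F)|}\,\mathbf P(F\subseteq R).$$

It depends only on the isomorphism class of $F$. The number of groups that create all edges of a labeled motif $F$ is Poisson with mean $\tau\mu^{V(F)}m(F)$. We write $\bar m=m(K_2)$.

We will use three examples.

- **Cliques.** Take $\gamma=\beta=1$ and $R$ complete. This is the random clique cover, and $m\equiv1$.
- **Partially observed cliques.** For $\mu_1<\pi<1$, take $\gamma=\pi$, $\beta=1/\pi$, and let $R$ contain each edge independently with probability $\pi$. This is the partially observed model with weights $\mu_i/\pi$ and clique rate $\pi\tau$. Its profile is $m(F)=\pi^{|F|-|V(F)|+1}$.
- **Bicliques.** For $\mu_1<1/2$, take $\gamma=1/2$, $\beta=2$, and let $R$ be the complete bipartite graph whose sides are chosen by fair coins. For connected $F$, $m(F)$ is $1$ if $F$ is bipartite and $0$ otherwise.

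### 2.2 THE VISIBILITY INDEX OF A MOTIF

Let $F$ be a motif on $V$. Let $\mathcal P$ be a partition of its edges into $r$ non-empty parts with vertex sets $V_1,\dots,V_r$, and let $k_v$ be the number of these sets containing $v$. For $a\in[0,\infty)^V$, the *slack* of $\mathcal P$ is

$$s_a(\mathcal P)=\sum_{j=1}^r\big(a(V_j)-1\big)-\big(a(V)-1\big)=\sum_{v\in V}a_v(k_v-1)-(r-1).$$

If one part is partitioned further, the two slacks add. We call $a$ *admissible* if

$$a_u+a_v\ge1\ \text{ for all }uv\in F,\qquad s_a(\mathcal P)\ge0\ \text{ for all }\mathcal P.$$

The *visibility index* is $\kappa(F)=\min\{a(V):a\text{ admissible}\}$, with $\min\emptyset=\infty$.

To interpret this, place each $v$ on a vertex of weight about $\tau^{-a_v}$. The first constraint keeps the edges from being present automatically. The second says that one group is at least as likely to create the copy as several groups are to assemble it. Single groups create about $\tau^{1-(1-\sigma)a(V)}$ such copies, which suggests the threshold $\kappa(F)=1/(1-\sigma)$.

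If $F$ is connected, so is the incidence graph between the parts of $\mathcal P$ and the vertices. Counting its edges shows that the all-ones vector has $s_{\mathbf 1}(\mathcal P)\ge0$, with equality exactly when the incidence graph is a tree. We then call $\mathcal P$ *tree-like*. In a tree-like partition, $k_v>1$ only at cut vertices of $F$.

**Proposition 1.** *The index is finite exactly for connected motifs. It equals $1$ for stars, including $K_2$, and is at least $2$ for all other motifs. For a tree with at least two edges it is the number of non-leaves. For $k\ge3$, the $k$-cycle has index $k-1$, and $K_k$ has index $(k+1)/2$.*

*Proof.* A disconnected motif has a partition of slack $-1$. For a connected one, $\mathbf 1$ is admissible.

Splitting $F$ into two parts that share only a cut vertex $v$ forces $a_v\ge1$. In a tree with at least two edges, the indicator of the non-leaves has the same slacks as $\mathbf 1$, so it is optimal. Clearly $\kappa(K_2)=1$.

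For a $d$-regular motif, the partition into single edges gives $(d-1)a(V)\ge|F|-1$. This yields the lower bounds for cycles and cliques. For the upper bounds, take $a$ constant. It suffices that every part with $n$ vertices and $f$ edges satisfy $na-1\ge f(ka-1)/|F|$. For the cycle, with $a=(k-1)/k$, this holds for proper parts because $n\ge f+1$. For $K_k$, with $a=(k+1)/(2k)$, it follows from

$$na-1-\frac1k\binom n2=\frac{(n-2)(k-n)}{2k}\ge0.$$

Finally, a motif other than a star or a triangle has two disjoint edges, which force $a(V)\ge2$. ∎

## 3 DETECTION THRESHOLDS

Consider two mechanisms on the same weights, with profiles $m,m'$ and graphs $G_\tau,G'_\tau$. Define

$$\kappa^*=\inf\{\kappa(F):m(F)\ne m'(F)\},\qquad\sigma^*=1-1/\kappa^*,$$

with $\sigma^*=1$ if $\kappa^*=\infty$.

**Theorem 1.** *As $\tau\to\infty$, the following hold.*

*(a) If $\sum_i\mu_i^\sigma<\infty$ for some $\sigma<\sigma^*$, then the labeled graphs satisfy $d_{\rm TV}(G_\tau,G'_\tau)=O(\tau^{-\eta})$ for every $\eta<(\sigma^*-\sigma)/2$.*

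*(b) If the weights have index $\sigma>\sigma^*$, then the total variation distance between the unlabeled graphs tends to $1$.*

Weights of index less than $\sigma^*$ satisfy the hypothesis of (a), so the threshold is sharp. We prove (a) in Sections 3.1 and 3.2, and (b) in Section 3.3.

### 3.1 COMPARING POISSON UNIONS

Neither graph need have independent edges, so we compare them through the processes that generate them. Let $[A]$ be the point mass at a finite edge set $A$. With the product $[A][A']=[A\cup A']$ and the $\ell^1$ norm, the finite signed measures on such sets form a commutative Banach algebra with unit $1=[\emptyset]$.

Suppose each non-empty $A$ occurs an independent $\mathrm{Poisson}(\lambda(A))$ number of times, where $\lambda$ is summable. The union of the sets that occur has law $e^{\mathcal L}$, where

$$\mathcal L=\sum_A\lambda(A)([A]-1).$$

**Proposition 2.** *Let $\mathcal L,\mathcal L'$ correspond to $\lambda,\lambda'$. Suppose*

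$$\mathcal L'-\mathcal L=D+\sum_{\mathcal A}w_{\mathcal A}\prod_{A\in\mathcal A}([A]-1),$$

*where $\mathcal A$ ranges over finite collections of distinct sets with $\lambda(A),\lambda'(A)>0$, and $\sum_{\mathcal A}2^{|\mathcal A|}|w_{\mathcal A}|<\infty$. Then*

$$\|e^{\mathcal L'}-e^{\mathcal L}\|\le\|D\|+\Bigg(\sum_{\mathcal A}\frac{w_{\mathcal A}^2}{\prod_{A\in\mathcal A}\min(\lambda(A),\lambda'(A))}\Bigg)^{1/2}.$$

*Proof.* Let $\mathcal L_t$ correspond to $\lambda_t=(1-t)\lambda+t\lambda'$. By commutativity,

$$e^{\mathcal L'}-e^{\mathcal L}=\int_0^1(\mathcal L'-\mathcal L)e^{\mathcal L_t}\,dt.$$

We have $\|De^{\mathcal L_t}\|\le\|D\|$. For the other terms, take independent $N_A\sim\mathrm{Poisson}(\lambda_t(A))$. The law of $N_A+1$ has density $N_A/\lambda_t(A)$ with respect to that of $N_A$. Hence $\prod_{A\in\mathcal A}([A]-1)\,e^{\mathcal L_t}$ is the image, under taking unions, of the signed measure with density

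$$\zeta_{\mathcal A}=\prod_{A\in\mathcal A}\Big(\frac{N_A}{\lambda_t(A)}-1\Big).$$

The $\zeta_{\mathcal A}$ are orthogonal, with second moments $\prod_{A\in\mathcal A}\lambda_t(A)^{-1}$. Taking images does not increase the norm, and $\mathbb E|\sum w_{\mathcal A}\zeta_{\mathcal A}|$ is at most the $L^2$ norm of the same sum. ∎

### 3.2 INDISTINGUISHABILITY BELOW THE THRESHOLD

We will expand $\mathcal L'-\mathcal L$ over labeled motifs. Each surviving motif is either very rare, or much more easily assembled from pieces that both mechanisms produce.

Fix $\sigma_1\in(\sigma,\sigma^*)$ and put $\kappa_1=1/(1-\sigma_1)$, so that $1<\kappa_1<\kappa^*$. In this subsection, $C$ denotes constants that depend only on $\sigma_1$, the weights and the mechanisms. Since $\kappa^*>1$, we have $\bar m=\bar m'$. We may assume $\bar m>0$, since otherwise both graphs are empty.

Let $x=\tau/(\log\tau)^2$, and define $a_i$ by $\mu_i=x^{-a_i}$. Call a pair $ij$ *open* if $a_i+a_j\ge1$, and let $\mathcal O(V)$ be the set of open pairs in $V$. At most $x(\sum_i\mu_i)^2$ pairs are not open. Each is absent from either graph with probability at most $e^{-\bar m(\log\tau)^2}$. It therefore suffices to compare the graphs on open pairs.

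Let $\lambda(A)$ be the expected number of groups whose set of open edges is exactly $A$. For a motif $H$ of open pairs, with $V=V(H)$, put

$$q(H)=\gamma\beta^{|V|}\,\mathbf P\big(R\cap\mathcal O(V)=H\big),\qquad b(H)=-\min_{\mathcal P}s_a(\mathcal P)\ge0.$$

Define $\lambda'$ and $q'$ likewise. We call $H$ *exposed* if $a(V)<\kappa_1(1-b(H))$.

**Proposition 3.** *If $H$ is exposed, then so is every $F$ with $H\subseteq F\subseteq\mathcal O(V(H))$, and $q(H)=q'(H)$.*

*Proof.* Write $V=V(H)$. Take a partition of $F$, intersect its parts with $H$, and discard the empty ones. Each part of $F$ contains an open pair, so has $a(V_j)-1\ge0$, and the remaining vertex sets only shrink. Thus the slack does not increase. This gives $b(F)\le b(H)$, so $F$ is exposed.

Put $b=b(F)<1$. Every partition of $F$ with $r\ge2$ parts satisfies

$$\sum_va_v(k_v-1)\ge r-1-b\ge(1-b)(r-1).$$

So $a/(1-b)$ is admissible for $F$. Hence $\kappa(F)<\kappa_1$ and $m(F)=m'(F)$. By inclusion–exclusion,

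$$q(H)=\sum_{H\subseteq F\subseteq\mathcal O(V)}(-1)^{|F\setminus H|}m(F)=q'(H).\qquad∎$$

The next bound removes the need for any non-degeneracy assumption on $R$.

**Proposition 4.** *Let $A$ be a motif of open pairs on $V$, with $a(V)<\kappa_1$. Then $|\mathcal O(V)|\le2\kappa_1|V|$. If $q(A)>0$, then $\lambda(A)\ge C^{-|V|}x\mu^V$.*

*Proof.* Every open pair in $V$ meets $V^+=\{i\in V:a_i\ge1/2\}$, and $|V^+|<2\kappa_1$. This gives the first claim.

The event $R\cap\mathcal O(V)=A$ is a pattern that marks each pair meeting $V^+$ as present, absent or unconstrained. The vertices outside $V^+$ have at most $3^{|V^+|}$ types, according to their marks. Keep $V^+$ and one representative of each type that occurs. Only finitely many reduced patterns exist up to isomorphism. Those of positive probability therefore have probability at least some $p_0>0$.

Take infinitely many disjoint copies of the set of representatives. Let $E_l$ be the event that $V^+$ and the $l$th copy show the reduced pattern. These events are exchangeable, so de Finetti's theorem and Jensen's inequality give

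$$\mathbf P(E_1\cap\dots\cap E_{|V|})\ge p_0^{|V|}.$$

This intersection implies a fixed relabeling of the original pattern, so $q(A)\ge C^{-|V|}$. Counting only groups with member set exactly $V$, we get $\lambda(A)\ge\tau\mu^Vq(A)\prod_i(1-\beta\mu_i)$. The infinite product is positive. ∎

*Proof of Theorem 1(a).*

**Step 1: expansion over motifs.** For finite $U$, let $f(U)$ be the law of $R\cap\mathcal O(U)$. Then $\mathcal L=\gamma\tau(\mathbb Ef(\mathcal C)-1)$. Möbius inversion gives the absolutely convergent expansion

$$\mathbb Ef(\mathcal C)=\sum_V\beta^{|V|}\mu^V\sum_{U\subseteq V}(-1)^{|V\setminus U|}f(U).$$

The term $V=\emptyset$ equals $1$. For other $V$, condition on $R\cap\mathcal O(V)=H$. The inner sum cancels if some vertex of $V$ is isolated in $H$. Therefore

$$\mathcal L'-\mathcal L=\tau\sum_H\mu^{V}\big(q'(H)-q(H)\big)\Delta_H,\qquad\Delta_H=\sum_{U\subseteq V}(-1)^{|V\setminus U|}\big[H[U]\big],\tag{2}$$

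where $H$ ranges over motifs of open pairs and $V=V(H)$. Every such $V$ has $\mu^V\le1/x$. We will bound everything in terms of

$$\Sigma=\sum_{V:\,\mu^V\le1/x}C^{|V|}(\mu^V)^{\sigma_1}\le x^{\sigma-\sigma_1}\exp\Big(C\sum_i\mu_i^\sigma\Big).\tag{3}$$

Let $D$ collect the terms of (2) with $a(V)\ge\kappa_1$. For these terms, $x\mu^V\le(\mu^V)^{\sigma_1}$. Also $\|\Delta_H\|\le2^{|V|}$, and the values $q(H)$ with given $V$ sum to at most $\gamma\beta^{|V|}$. The same holds for $q'$, so $\|D\|\le(\tau/x)\Sigma$.

**Step 2: factoring the remaining terms.** Suppose $a(V)<\kappa_1$ and $q(H)\ne q'(H)$. By Proposition 3, $H$ is not exposed, so

$$b(H)\ge1-a(V)/\kappa_1.\tag{4}$$

Fix a partition $H_1,\dots,H_r$ of $H$ of minimum slack, with vertex sets $V_1,\dots,V_r$. Each $H_j$ has $b(H_j)=0$, since otherwise refining it would lower the slack. Thus $H_j$ is exposed. Proposition 3 gives $q(H[V_j])=q'(H[V_j])$, and this value is positive because one of $q(H),q'(H)$ is. Consequently every non-empty set

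$$A_j=H[U\cap V_j],\qquad U\subseteq V,$$

has both $q(A_j)>0$ and $q'(A_j)>0$.

Since $[H[U]]=\prod_j[A_j]$, we can write

$$\Delta_H=\sum_{J\subseteq\{1,\dots,r\}}\ \sum_{U\subseteq V}(-1)^{|V\setminus U|}\prod_{j\in J}([A_j]-1).$$

The sum over $U$ vanishes unless $\bigcup_{j\in J}V_j=V$. The product vanishes if some $A_j$ with $j\in J$ is empty. Index the remaining terms by $\omega=(H,J,U)$.

Let $\mathcal A_\omega$ be the collection of distinct $A_j$ with $j\in J$, and let $W$ be the union of their vertex sets. As $([A]-1)^2=-([A]-1)$, the term $\omega$ contributes

$$w_\omega\prod_{A\in\mathcal A_\omega}([A]-1),\qquad|w_\omega|\le C^{|V|}\tau\mu^V,$$

to (2). We have $r\le|H|\le|\mathcal O(V)|\le2\kappa_1|V|$. Hence the number $n(V)$ of terms with a given $V$ is at most $C^{|V|}$, and $\sum_j|V_j|\le4\kappa_1|V|$. In particular, the summability condition of Proposition 2 holds.

**Step 3: the second moment.** We claim that

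$$\prod_{A\in\mathcal A_\omega}\frac1{\min(\lambda(A),\lambda'(A))}\le C^{|V|}\prod_{j\in J}\frac1{x\mu^{V(A_j)}}\le C^{|V|}\mu^{V\setminus W}\prod_{j=1}^r\frac1{x\mu^{V_j}}.\tag{5}$$

The first inequality uses Proposition 4. Both use that $1/(x\mu^S)\ge1$ whenever $S$ contains an open pair, which lets us insert repeated factors and factors with $j\notin J$. For the second, each vertex of $V\setminus W$ lies in $V_j\setminus V(A_j)$ for some $j\in J$, which supplies its factor in $\mu^{V\setminus W}$. The last product in (5) equals $x^{a(V)-1-b(H)}$.

Let $w_{\mathcal A}$ be the sum of the $w_\omega$ with $\mathcal A_\omega=\mathcal A$. The collection $\mathcal A$ determines $W$, so

$$\sum_{\omega:\,\mathcal A_\omega=\mathcal A}\frac{\mu^{V\setminus W}}{n(V)}\le\sum_{V\supseteq W}\mu^{V\setminus W}\le e^{\sum_i\mu_i}.$$

By Cauchy–Schwarz,

$$w_{\mathcal A}^2\le C\sum_{\omega:\,\mathcal A_\omega=\mathcal A}\frac{n(V)\,w_\omega^2}{\mu^{V\setminus W}}.$$

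Combining this with (5),

$$\sum_{\mathcal A}\frac{w_{\mathcal A}^2}{\prod_{A\in\mathcal A}\min(\lambda(A),\lambda'(A))}\le\Big(\frac\tau x\Big)^2\sum_\omega C^{|V|}x^{1-a(V)-b(H)}.$$

By (4), $x^{1-a(V)-b(H)}\le(\mu^V)^{\sigma_1}$. The right side is therefore at most $(\tau/x)^2\Sigma$.

Proposition 2 and (3) now give

$$\|e^{\mathcal L'}-e^{\mathcal L}\|=O\big((\log\tau)^2x^{-(\sigma_1-\sigma)/2}\big).$$

Since $\sigma_1$ can be arbitrarily close to $\sigma^*$, this proves (a). ∎

### 3.3 DETECTION ABOVE THE THRESHOLD

Now suppose the weights have index $\sigma$, and put $\kappa_0=1/(1-\sigma)$. We will count copies of a motif on vertices of small weight. Weights much larger than $1/\tau$ can be read from degrees. To select vertices of weight about $1/\tau$, we instead require that they be non-adjacent to a fixed popular vertex.

For a connected motif on $V$, call $a\in(0,1]^V$ *regular* if $a_u+a_v>1$ on every edge, and every partition has $s_a(\mathcal P)\ge0$, with equality only if it is tree-like. Write $L=\{v:a_v=1\}$. Comparing $s_a$ with $s_{\mathbf 1}$ shows that every tree-like partition then has slack zero, and has $k_v=1$ outside $L$.

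**Proposition 5.** *If $F$ has at least two edges and $\kappa(F)<\kappa_0$, then it has a regular vector with $a(V)<\kappa_0$ for which $L$ is the set of cut vertices.*

*Proof.* Start from an optimal admissible $a$. We first show that a coordinate $a_v>1$ can be lowered to $1$. Given a partition, merge the $k_v$ parts that touch $v$. No $k_u$ increases, so admissibility for the merged partition gives

$$\sum_{u\ne v}a_u(k_u-1)\ge r-k_v.$$

This is the constraint for the original partition with $a_v=1$. We may thus assume $a\le\mathbf 1$, with equality at cut vertices.

Replace $a$ by $(1-\epsilon)a+\epsilon\mathbf 1$ for small $\epsilon>0$. All coordinates become positive, the edge constraints become strict, and partitions that are not tree-like get positive slack. Finally, slightly lower the coordinates at non-cut vertices. This does not change the slack of tree-like partitions. ∎

Let $H$ be a connected motif on $V$ with a regular vector $a$. Fix *reference vertices* $h_v\in\mathbb N$ for $v\in L$, not necessarily distinct, and put $z_v=\mu_{h_v}$. For $y>0$, let $X(y)$ count the injections $\phi:V\to\mathbb N\setminus\{h_v:v\in L\}$ such that

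- $\phi(H)\subseteq G_\tau$;
- $\mu_{\phi(v)}\le y\tau^{-a_v}$ for $v\notin L$;
- $\phi(v)$ is not adjacent to $h_v$ for $v\in L$.

For a part $H_j$ and $S\subseteq L\cap V_j$, let $H_j+S$ be $H_j$ together with the edges $vh_v$ for $v\in S$. Here the vertices of $h(S)=\{h_v:v\in S\}$ are regarded as lying outside $V$.

**Proposition 6.** *Suppose $\bar m>0$ and $\theta=1-(1-\sigma)a(V)>0$. Then, in probability,*

$$\tau^{-\theta}X(y)\to Q\,\Big(\frac{B\sigma y^{1-\sigma}}{1-\sigma}\Big)^{|V\setminus L|}\prod_{v\in L}B\sigma(\bar mz_v)^{\sigma-1},$$

*where*

$$Q=\sum_{\mathcal P\text{ tree-like}}\Bigg(\prod_{v\in L}\frac{\Gamma(k_v-\sigma)}{(\bar mz_v)^{k_v-1}}\Bigg)\prod_{j=1}^r\Bigg(\sum_{S\subseteq L\cap V_j}(-1)^{|S|}\mu^{h(S)}m(H_j+S)\Bigg).\tag{6}$$

The proof is a moment calculation, given in Appendix B. It remains to choose $H$ so that the terms of (6) cannot cancel the difference between the mechanisms.

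*Proof of Theorem 1(b).* Among motifs with $\kappa(F)<\kappa_0$ and $m(F)\ne m'(F)$, choose one with the fewest edges. If $F=K_2$, the maximum degree separates the models, by Proposition 9 in Appendix A. Otherwise $\bar m=\bar m'>0$.

Take $a$ from Proposition 5, and let $T\subseteq L$ be the set of vertices adjacent to a leaf of $F$. Form $H$ by deleting one leaf at each vertex of $T$. A partition of $H$ extends to $F$ by making each deleted edge its own part, and this changes neither $s_a$ nor $s_{\mathbf 1}$. So $a$ restricts to a regular vector on $H$, with the same $L$ and with $\theta>0$.

For distinct reference vertices, $Q$ is a Laurent polynomial in $(z_v)_{v\in L}$. Consider its coefficient of $\prod_{v\in T}z_v$. A contribution consists of a tree-like partition and sets $S_j\subseteq L\cap V_j$. Each $v\in T$ must lie in $k_v$ of these sets, and each $v\in L\setminus T$ in $k_v-1$ of them. We make three observations about the motifs $H_j+S_j$ that appear.

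First, $\kappa(H_j+S_j)<\kappa_0$. The partition has slack zero and slacks add, so $a$ is admissible on $H_j$. Give the new leaves the value $0$. Their neighbors have value $1$, so deleting the new edges from a partition of $H_j+S_j$ cannot increase its slack. The extended vector is therefore admissible, with sum $a(V_j)<\kappa_0$.

Second, $H_j+S_j$ embeds in $F$. For $v\in S_j\cap T$, send the new leaf to the deleted leaf at $v$. For $v\in S_j\setminus T$ we have $k_v\ge2$, so we can send the new edge to an edge $vw$ of another part. As the partition is tree-like, these vertices $w$ are distinct and lie outside $V_j$.

Third, this embedding uses all edges of $F$ only if the partition has one part. Indeed, if it uses all edges, then each edge of $H\setminus H_j$ is one of the edges $vw$ above, and $w$ is a leaf of $F$. That would contradict $v\notin T$.

By minimality of $F$, every partition with more than one part contributes equally under the two mechanisms. The one-part partition has $S_1=T$, and $H+T$ is isomorphic to $F$. So the coefficient of $\prod_{v\in T}z_v$ in $Q-Q'$ is

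$$(-1)^{|T|}\,\Gamma(1-\sigma)^{|L|}\,\big(m(F)-m'(F)\big)\ne0.$$

A non-zero Laurent polynomial cannot vanish on a product of infinite sets. We can therefore choose distinct reference vertices for which $Q\ne Q'$.

Finally, we remove the labels. Define $\hat X$ like $X(1)$, with two changes. Replace $h_v$ by the vertex of $h_v$th largest degree, setting $\hat X=0$ if it is not unique. Replace the weight condition at $v\notin L$ by

$$\deg\phi(v)<B\Gamma(1-\sigma)(\bar m\tau^{1-a_v})^\sigma.$$

Then $\hat X$ is a function of the unlabeled graph. By Proposition 9, for each $\delta\in(0,1)$ we have $X(1-\delta)\le\hat X\le X(1+\delta)$ with probability tending to one. By Proposition 6, $\tau^{-\theta}\hat X$ converges in probability to different constants under the two mechanisms. ∎

### 3.4 INFINITELY MANY THRESHOLDS

The values of a profile cannot be chosen freely, so we check that the higher thresholds really occur. The construction uses parity, in the spirit of Cai, Fürer and Immerman (1992).

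**Proposition 7.** *For every $k\ge3$ there are two mechanisms with $\sigma^*=(k-1)/(k+1)$.*

*Proof.* Let $\gamma=\beta=1$. To generate $R$, give the vertices independent uniform colors in $\{1,\dots,k\}$. Draw a graph on the colors uniformly among those with an even number of edges, and join vertices whose colors are adjacent. For $R'$, use an odd number of edges.

Any proper subset of the $\binom k2$ edge indicators has the same law in both cases. So $m(F)\ne m'(F)$ exactly when $F$ has a proper $k$-coloring in which every pair of colors appears on an edge. The motif $K_k$ has one. We must show that every such $F$ has $\kappa(F)\ge(k+1)/2$.

A vertex cover of $F$ misses at most one color, so it has at least $k-1$ vertices. The index is at least the minimum of $a(V)$ subject only to $a\ge0$ and the edge constraints. This minimum is attained with values in $\{0,\frac12,1\}$ (Nemhauser and Trotter, 1974). Suppose it is below $(k+1)/2$, with $n_1$ ones and $n_2$ halves, so that $2n_1+n_2\le k$.

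If $n_2=0$, the ones form a cover of size at most $k/2<k-1$, which is impossible. Otherwise the ones and all but one of the halves form a cover, so $n_1+n_2\ge k$. This forces $n_1=0$ and $n_2=k$. There are then no zeros, since a zero needs a neighbor of value one. Hence $F=K_k$, whose index is $(k+1)/2$. ∎

## 4 RELATED WORK

Williamson and Tec (2019) study the sparsity, degrees and clustering of random clique covers, but not whether the cliques can be detected. Janson (2018) studies the simple graphs obtained from edge-exchangeable sequences, using the Poisson formulation that we also use. Catanzaro et al. (2026) show that heavy-tailed weights can produce clustering with independent edges. These works concern particular statistics or limits of a graph, whereas Theorem 1(a) concerns its entire law.

The closest results compare a homogeneous random intersection graph with an Erdős–Rényi graph, a problem introduced by Fill et al. (2000). Brennan et al. (2020) prove convergence in total variation when the number of cliques exceeds the cube of the number of vertices, up to logarithmic factors. They Poissonize the cliques and bound the effect of planting each one by a second moment. Proposition 2 is related to that argument, and to the operator method of Le Cam (1960). It differs in using Poisson counts of whole motifs as the background noise, so both graphs can have strongly dependent edges.

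Gong et al. (2025) find detection thresholds for noisy projections of uniform random hypergraphs against an Erdős–Rényi null. Bresler et al. (2024) and Morgan and Guo (2026) study recovery of the hyperedges. In these models all vertices have the same weight.

Groups with general internal structure appear in Bollobás et al. (2011) and van der Hofstad, Komjáthy and Vadon (2021). Karjalainen et al. (2018) estimate the within-group edge probability consistently in a homogeneous model with comparable numbers of groups and vertices. We show below that consistency can fail under a stable beta prior.

Analyzing a subgraph through the ways groups can cover it goes back to Karoński et al. (1999). Optimizing subgraph counts over degree exponents is used by van der Hofstad, van Leeuwaarden and Stegehuis (2021). The index $\kappa$ draws on both ideas.

## 5 CONSEQUENCES FOR INFERENCE

### 5.1 FULLY OBSERVED CLIQUES

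**Corollary 1.** *Let the weights have index $\sigma$. Compare the random clique cover with either the biclique mechanism or a partially observed mechanism from Section 2.1. The total variation distance tends to $0$ if $\sigma<1/2$ and to $1$ if $\sigma>1/2$, with or without labels.*

*Proof.* The profiles agree on stars and differ on the triangle. By Proposition 1, $\kappa^*=2$. ∎

For $\sigma<1/2$ and $\mu_1<1/2$, the degrees, clustering coefficients and maximal cliques of a random clique cover are therefore jointly reproduced by a model in which no group creates a triangle. In this regime, local density is no evidence that the groups are internally transitive.

### 5.2 PARTIALLY OBSERVED CLIQUES

We now consider the partially observed model with every hyperparameter unknown. Give $\vartheta=(\alpha,c,\sigma,\pi)$ a positive prior density $p$ on

$$\{\alpha>0,\ 0<\sigma<1,\ c>-\sigma,\ 0<\pi<1\}.$$

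Independently, let $\log\tau$ be uniform on $[n,2n]$. Draw weights $\mu$ from (1), draw $\mathrm{Poisson}(\tau)$ cliques, and let each clique produce each of its edges with probability $\pi$. We observe only the unlabeled union $G$. Put $\rho_i=\pi\mu_i$ and $B=\lim_{y\to0}y^\sigma\#\{i:\rho_i>y\}$.

**Proposition 8.** *As $n\to\infty$, the following limits hold weakly, in probability under the joint law. On $\{\sigma>1/2\}$, the posterior of $\pi$ converges to the point mass at its true value. On $\{\sigma<1/2\}$, the posterior of $(\pi,c)$ converges to the law with density proportional to*

$$p(\alpha,c,\sigma,\pi)\,\alpha\,e^{\alpha c/\sigma}\prod_{i\ge1}\Big(1-\frac{\rho_i}{\pi}\Big)^{c+\sigma-1},\qquad\rho_1<\pi<1,\quad c>-\sigma.\tag{7}$$

*Here $\rho$, $\sigma$ and $B$ are held at their true values, and*

$$\alpha=B\sigma\pi^{-\sigma}\,\Gamma(1-\sigma)\Gamma(c+\sigma)/\Gamma(1+c).\tag{8}$$

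*In particular, when $\sigma<1/2$ the limiting posterior of $\pi$ has positive density throughout $(\rho_1,1)$.*

*Proof.* Put $t=\tau/\pi$. Given $(\vartheta,\mu,\tau)$, the graph is $G_t$ for the weights $\rho$ and the partially observed mechanism of Section 2.1. Shifting $\log\tau$ by $\log(1/\pi)$ changes its law by at most $\log(1/\pi)/n$ in total variation. We may therefore assume that $\log t$ is uniform on $[n,2n]$ and independent of $(\vartheta,\mu)$.

Let $\xi=(\rho,\ \pi\mathbf 1\{\sigma>1/2\})$, and note that $\rho$ determines $\sigma$ and $B$. We show that the graph asymptotically reveals $\xi$ and nothing more about $(\vartheta,\mu)$.

**The graph reveals $\xi$.** Call a function of $(\vartheta,\mu)$ *recoverable* if it is a limit in probability of functions of $G$. Recoverable variables are closed under continuous operations and limits in probability. By a monotone class argument, any measurable function of countably many of them is recoverable.

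By Proposition 9, each fixed vertex $i$ is identified by its degree rank. The same proposition shows that the ratios

$$\Big(\frac{\rho_i}{\rho_1}\Big)^\sigma,\qquad\Big(\frac{\rho_i+\rho_j-\rho_i\rho_j}{\rho_i}\Big)^\sigma\qquad(i\ne j)$$

are recoverable. With $j=i+1$ and $i\to\infty$, the second tends to $2^\sigma$, so $\sigma$ is recoverable. For $j\ge2$ we then recover $\rho_j/\rho_1$ and $1+\rho_j/\rho_1-\rho_j$, and hence all of $\rho$.

On $\{\sigma>1/2\}$, apply Proposition 6 to a single edge with $a=(1,1)$, so that $\theta=2\sigma-1$. Let $X_{ij}$ be the count with reference vertices $i$ and $j$. Formula (6) gives $Q=(1-\rho_i)(1-\rho_j)$ if $i\ne j$, and $Q=1-2\rho_i+\pi\rho_i$ if $i=j$. Therefore

$$\frac{X_{11}X_{23}}{X_{12}X_{13}}\to\frac{1-2\rho_1+\pi\rho_1}{(1-\rho_1)^2},$$

which recovers $\pi$.

**The graph reveals nothing more.** Let $\tilde G=G$ when $\sigma>1/2$. When $\sigma<1/2$, let $\tilde G$ be a fully observed clique cover with weights $\rho$ and rate $t$. Given $\xi$, the graph $\tilde G$ is independent of $\vartheta$. By Corollary 1 and dominated convergence, the laws of $(\vartheta,\mu,G)$ and $(\vartheta,\mu,\tilde G)$ are at total variation distance $o(1)$.

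Let $f$ be a bounded function of $\vartheta$, and put $g=\mathbb E[f\mid\xi]$. Uniformly over functions $|\psi|\le1$,

$$\mathbb E[(f-g)\psi(G)]=\mathbb E[(f-g)\psi(\tilde G)]+o(1)=o(1).$$

So $\mathbb E[f-g\mid G]\to0$ in $L^1$. Since $g$ is bounded and recoverable, $\mathbb E[g\mid G]\to g$ in $L^1$. The posterior therefore converges to the conditional law given $\xi$. This proves the claim for $\sigma>1/2$.

**The conditional law given $\rho$.** Given $\vartheta$, the points $\rho_i$ are Poisson with intensity $B\sigma y^{-1-\sigma}\chi(y)$, where $B$ satisfies (8) and

$$\chi(y)=(1-y/\pi)^{c+\sigma-1}\mathbf 1\{y<\pi\}.$$

The function $1-\chi$ is integrable against $y^{-1-\sigma}dy$. So, relative to the Poisson process of intensity $B\sigma y^{-1-\sigma}$ on $(0,\infty)$, this process has density

$$\prod_i\chi(\rho_i)\,\exp\Big(B\sigma\int_0^\infty(1-\chi(y))\,y^{-1-\sigma}\,dy\Big).$$

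Analytic continuation of the beta integral gives

$$\int_0^\infty(1-\chi(y))\,y^{-1-\sigma}\,dy=\pi^{-\sigma}\,\frac{c\,\Gamma(1-\sigma)\Gamma(c+\sigma)}{\sigma\,\Gamma(1+c)},$$

so the exponent equals $\alpha c/\sigma$. Changing variables from $\alpha$ to $B$ multiplies the prior density by $\alpha/B$. Bayes' rule, conditional on $(\sigma,B)$, gives (7). ∎

## 6 DISCUSSION

We have shown that the power-law index of a random group cover controls which features of its groups can be learned, and that a linear program gives the threshold for each feature. When $\sigma<1/2$, the graph is asymptotically determined by the rates at which groups create stars. An estimate of $\pi$ then depends on the prior however large the graph is, so it should be reported together with an estimate of $\sigma$.

Theorem 1 does not cover the critical case $\sigma=\sigma^*$. Our limits also keep the weights fixed as the number of groups grows, as in the asymptotic results of Williamson and Tec. Letting the concentration parameter $c$ grow with $\tau$, or prescribing the group sizes, would require a separate analysis.

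## APPENDIX A: DEGREES

For weights of index $\sigma$, integration by parts gives the following standard estimates as $z\to0$, for each integer $k\ge1$ (see Gnedin et al., 2007):

$$\begin{gathered}\sum_i(1-e^{-\mu_i/z})\sim B\Gamma(1-\sigma)z^{-\sigma},\\ \sum_{\mu_i\le z}\mu_i^k\sim\frac{B\sigma}{k-\sigma}z^{k-\sigma},\qquad\sum_i\mu_i^ke^{-\mu_i/z}\sim B\sigma\Gamma(k-\sigma)z^{k-\sigma}.\end{gathered}\tag{9}$$

Write $\Phi(u)=B\Gamma(1-\sigma)u^\sigma$.

**Proposition 9.** *Suppose $\bar m>0$. Fix $0\le a<1$, $y>0$ and $\delta\in(0,1)$, and put $d=\Phi(\bar my\tau^{1-a})$. With probability tending to one, every $i$ with $\mu_i\ge(1+\delta)y\tau^{-a}$ has degree greater than $d$, and every $i$ with $\mu_i\le(1-\delta)y\tau^{-a}$ has degree less than $d$.*

*In particular, each fixed vertex $i$ has degree $(1+o_P(1))\Phi(\bar m\tau\mu_i)$, and has the $i$th largest degree with probability tending to one. For fixed $i\ne j$, the number of vertices adjacent to $i$ or $j$ is*

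$$(1+o_P(1))\,\Phi\big(\tau[\bar m(\mu_i+\mu_j)-m(K_{1,2})\mu_i\mu_j]\big).$$

*Proof.* Delete all groups with more than $\ell=\lceil\log\tau\rceil$ members. Their expected number is at most $\gamma\tau(\beta\sum_i\mu_i)^\ell/\ell!=o(1)$. Each edge $ij$ is now created at rate $(1-o(1))\bar m\tau\mu_i\mu_j$, uniformly in $i,j$. By (9) and monotonicity, for some $\delta'>0$ the expected degrees in the two classes are at least $(1+\delta')d$ and at most $(1-\delta')d$, respectively.

Let $Z_i=\deg(i)/\ell$. It is a function of the independent indicators that record which edge sets were created by some group. Setting one indicator to zero lowers $Z_i$ by an amount in $[0,1]$, and these amounts sum to at most $Z_i$. For such self-bounding functions, Boucheron et al. (2000) prove

$$\mathbb Ee^{uZ_i}\le\exp\big((e^u-1)\mathbb EZ_i\big)\qquad\text{for all real }u.$$

This extends to countably many indicators by taking limits.

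Put $z=d/\ell$, which grows at least as a positive power of $\tau$. The first class has $O(\tau)$ vertices, and by Chernoff's bound each fails with probability $e^{-\Omega(z)}$. In the second class, put $u_i=\mathbb EZ_i/z\le1-\delta'$. The failure probability is at most

$$(u_ie^{1-u_i})^z\le u_ie^{-\Omega(z)},$$

and $\sum_iu_i=O(\tau)$. A union bound proves the first claim, and the case $a=0$ gives the second.

For the last claim, groups join a vertex $v\notin\{i,j\}$ to $i$ or $j$ at rate $\tau\mu_v[\bar m(\mu_i+\mu_j)-m(K_{1,2})\mu_i\mu_j]$. The same truncation and concentration argument applies to the number of such vertices. ∎

## APPENDIX B: MOTIF COUNTS

*Proof of Proposition 6.* A *configuration* is a map $\phi$ counted by $X(y)$, together with an assignment of each edge of $\phi(H)$ to a group that creates it. Let $Y$ count configurations. Each determines a partition $\mathcal P$ of $H$, with distinct groups for distinct parts. Call the edges $\phi(v)h_v$, for $v\in L$, *forbidden*.

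We use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). It computes the expectation of a sum over $r$ distinct points of a Poisson process by inserting $r$ points into the process and integrating each against the intensity.

**First moment.** Let $w_j$ be the inner sum over $S$ in (6), and put $\epsilon_\phi=\sum_{v\in L}\mu_{\phi(v)}$. By inclusion–exclusion, groups that create $\phi(H_j)$ and no forbidden edge have rate

$$\tau\mu^{\phi(V_j)}\big(w_j+O(\epsilon_\phi)\big).$$

The error accounts for forbidden edges at $v\notin V_j$, which need the additional member $\phi(v)$.

Let $\Lambda_\phi$ be the rate of groups that create some forbidden edge. Then

$$\Lambda_\phi=\bar m\tau\sum_{v\in L}z_v\mu_{\phi(v)}+O(\tau\epsilon_\phi^2),\qquad\Lambda_\phi\ge c_0\tau\epsilon_\phi,\tag{10}$$

for a constant $c_0>0$. The lower bound holds because $\Lambda_\phi$ is at least the rate of each single forbidden edge. The Mecke formula gives

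$$\mathbb EY=\sum_{\mathcal P}\sum_\phi\tau^r\,e^{-\Lambda_\phi}\prod_{v\in V}\mu_{\phi(v)}^{k_v}\prod_{j=1}^r\big(w_j+O(\epsilon_\phi)\big),$$

where $\phi$ ranges over injections that avoid the reference vertices and satisfy the weight conditions.

By (9) and (10), summing over the image of a vertex $v$ that must lie in $k\ge1$ groups contributes $O(\tau^{-a_v(k-\sigma)})$. This holds whether or not $v\in L$. A partition therefore contributes at most a constant times $\tau$ to the power

$$r-\sum_va_v(k_v-\sigma)=\theta-s_a(\mathcal P).$$

Only tree-like partitions matter.

By (10), maps with $\epsilon_\phi>\tau^{-3/4}$ are negligible. For the other maps, both error terms above are uniformly $o(1)$. We may also drop injectivity, since identifying two vertices lowers the exponent by at least $\sigma\min_va_v$. The sum over $\phi$ now factorizes, and (9) shows that $\tau^{-\theta}\mathbb EY$ converges to the stated limit.

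**Multiple assignments.** The difference $Y-X(y)$ is non-negative. It is at most the number of configurations in which some edge $\phi(u)\phi(v)$ of $\phi(H)$ is also created by a second group.

If that group is not used by the configuration, the exponent falls by $a_u+a_v-1>0$. Suppose instead that it is assigned to another part $H_j$. If $\mathcal P$ is not tree-like, the exponent is already below $\theta$. If it is tree-like, $V_j$ misses $u$ or $v$, and the additional membership lowers the exponent by at least $\min(a_u,a_v)$. Hence $\mathbb E[Y-X(y)]=o(\tau^\theta)$.

**Second moment.** Consider two configurations, with maps $\phi,\phi'$ and partitions $\mathcal P,\mathcal P'$. Pairs that share no vertex and no group are handled by the first moment calculation for two disjoint copies of $H$. After division by $\tau^{2\theta}$, their contribution converges to the square of the limit of $\tau^{-\theta}\mathbb EY$.

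For other pairs, let $U$ be the set of $v$ with $\phi(v)=\phi'(v')$ for some $v'$. Let $J$ be the set of parts of $\mathcal P$ whose group is used by both configurations. For $v\in U$, let $n_v$ be the number of groups in which both configurations require this vertex. It must then lie in $k_v+k'_{v'}-n_v$ groups, and is subject to the cutoff with exponent $\max(a_v,a_{v'})$. Since $n_v\le\min(k_v,k'_{v'})$,

$$\max(a_v,a_{v'})(k_v+k'_{v'}-n_v-\sigma)\ge a_v(k_v-\sigma)+a_{v'}(k'_{v'}-\sigma)-\min(a_v,a_{v'})(n_v-\sigma).$$

The pair uses $r+r'-|J|$ groups, so this overlap pattern has exponent at most

$$2\theta-s_a(\mathcal P)-s_a(\mathcal P')-|J|+\sum_{v\in U}\min(a_v,a_{v'})(n_v-\sigma).\tag{11}$$

If $J=\emptyset$, then $U\ne\emptyset$ and every $n_v$ is zero, so (11) is less than $2\theta$.

If $J\ne\emptyset$, merging the parts in $J$ leaves a partition of non-negative slack. At least $n_v$ of those parts contain $v$, so

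$$\sum_{v\in U}a_v(n_v-1)^+\le s_a(\mathcal P)+|J|-1.$$

Also $n_v-\sigma\le(n_v-1)^++(1-\sigma)$ and $(1-\sigma)a(V)=1-\theta$. The sum in (11) is therefore at most $s_a(\mathcal P)+|J|-\theta$, and (11) is at most $\theta$.

There are finitely many overlap patterns and $\theta>0$, so $\operatorname{Var}Y=o(\tau^{2\theta})$. Chebyshev's inequality, together with the bound on $Y-X(y)$, completes the proof. ∎
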